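# Exact Composition as a Finite Orbit: Why Convex Readouts Force a Faithful Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent memory can spend infinitely many states on a single label. Sarkar, Mukherjee and Sato showed that this freedom saves no dimensions when the transitions are orthogonal and the decision cells are convex. Tracking a finite group then takes the width of its smallest faithful real representation, and a solution of that width is such a representation. Their proof averages over a compact group and then argues that the averages stay inside cells that need not be closed. We prove the full theorem from two facts of Euclidean geometry: a simplex contains a ball, and a nonempty closed convex set has a unique shortest vector. Shrink the convex hull of each label's states and take its shortest vector. The transitions permute these vectors according to the group law, and every conclusion can be read from that finite orbit.

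## 1 Introduction

A memory that keeps one vector per group element is easy to understand. Its transitions permute finitely many points, and the span of those points represents the group faithfully. A general memory may never revisit a state, and its states may come arbitrarily close to a decision boundary.

The central theorem of Sarkar, Mukherjee and Sato (2026, Theorem 3), hereafter SMS, says that a convex readout imposes the same width on both kinds of memory. We explain this by finding the first kind inside the second. The recipe is *shrink, then minimize*. Shrinking turns the hull of each label's states into a closed set inside that label's cell. Minimizing the norm then selects one point per label in a way the transitions must respect.

Section 2 constructs these points and proves the theorem. Section 3 compares the argument with earlier ones. Appendix A derives the extra clauses in the appendix version of the SMS theorem, which concern projected states and special orthogonal transitions.

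The theorem belongs to SMS, and our contribution is the proof. We keep their hypotheses unchanged: the latent group may be infinite, the cells need be neither open nor closed, and there is no margin.

## 2 Convex cells contain an exact copy of the group

Fix a finite group $G$ with generators $g_a$ ($a\in\Sigma$), matrices $R_a\in O(d)$ and a vector $x_0\in\mathbb R^d$. For a word $w=a_1\cdots a_L$, possibly empty, write

$$
g_w=g_{a_L}\cdots g_{a_1},\qquad R_w=R_{a_L}\cdots R_{a_1},\qquad x_w=R_wx_0 .
$$

The recurrence has an *exact convex-cell decoder* if there are pairwise disjoint convex sets $C_g$ ($g\in G$) such that

$$
x_w\in C_{g_w}\quad\text{for every word } w. \tag{1}
$$

Inverses in a finite group are positive powers, so any label leads to any other:

$$
\text{for all } g,g'\in G \text{ there is a word } w \text{ with } g_wg=g'. \tag{2}
$$

### 2.1 Where the prototypes come from

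Let $D_g$ be the convex hull, and $A_g$ the affine hull, of the nonempty set $\{x_w:g_w=g\}$.

**Lemma 1 (Exact prototypes).** *There are points $p_g\in D_g$ with $R_wp_g=p_{g_wg}$ for all $w$ and $g$.*

*Proof.* Appending $w$ to words with label $g$ gives $R_wD_g\subseteq D_{g_wg}$ and $R_wA_g\subseteq A_{g_wg}$. Hence $\dim A_g\le\dim A_{g_wg}$. By (2) all these dimensions are equal, so $R_wA_g=A_{g_wg}$.

*Shrink.* Write $B(x,\varepsilon)$ for the open ball, and set

$$
K_g=\{x\in A_g:\ B(x,\varepsilon)\cap A_g\subseteq D_g\}\ \subseteq\ D_g .
$$

Each of the finitely many $D_g$ contains a simplex spanning $A_g$, so we can fix $\varepsilon>0$ with every $K_g$ nonempty. The set $K_g$ is closed, because it is $A_g$ with the open balls $B(y,\varepsilon)$, $y\in A_g\setminus D_g$, removed. It is convex, because it is the intersection of the translates $D_g-u$ over vectors $u$ parallel to $A_g$ with $\|u\|<\varepsilon$. The isometry $R_w$ maps $B(x,\varepsilon)\cap A_g$ onto $B(R_wx,\varepsilon)\cap A_{g_wg}$, so

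$$
R_wK_g\subseteq K_{g_wg}. \tag{3}
$$

*Minimize.* Let $p_g$ be the shortest vector of $K_g$. It exists because $K_g$ is closed, and it is unique because the midpoint of two distinct vectors of equal length is shorter. By (3),

$$
\|p_{g_wg}\|\le\|R_wp_g\|\le\|p_g\|.
$$

By (2) all the $p_g$ therefore have the same length. So $R_wp_g$ is a shortest vector of $K_{g_wg}$, and it equals $p_{g_wg}$. ∎

**A hull that needs shrinking.** Following an example of SMS, track parity with one letter, $R_a=\operatorname{diag}(-1,\operatorname{Rot}\theta)$ and $x_0=(1,1,0)$, where $\theta/2\pi$ is irrational. Each $D_g$ is an open unit disc together with countably many boundary points. Taking $C_g=D_g$ is allowed, so closing the hull can leave the cell. Shrinking gives a closed disc of radius $1-\varepsilon$ inside the cell, and the prototypes are the centres $(\pm1,0,0)$.

### 2.2 The prototypes force the width

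Write $d_{\min}(G)$ for the least dimension of a faithful real representation of $G$. Let $H=\overline{\langle R_a\rangle}\le O(d)$, and let $\operatorname{Fix}(N)$ denote the space of vectors fixed by a subgroup $N$.

**Theorem 2 (Width and rigidity; SMS).** *Assume (1). Then $R_a\mapsto g_a$ extends to a continuous surjective homomorphism $\varphi:H\to G$. With $N=\ker\varphi$, the group $G$ acts faithfully on $\operatorname{Fix}(N)$, and*

$$
d\ \ge\ \dim\operatorname{Fix}(N)\ \ge\ d_{\min}(G).
$$

*If $d=d_{\min}(G)$, then $\varphi$ is an isomorphism, so $H$ is finite and $g_a\mapsto R_a$ defines a faithful representation. In the other direction, every faithful representation, started at a generic vector, is decoded exactly by an argmax of linear logits.*

*Proof.* By (1) and convexity, $p_g\in D_g\subseteq C_g$, so the prototypes are distinct. Call $h\in O(d)$ a *shift by* $\gamma\in G$ if

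$$
hp_g=p_{\gamma g}\quad\text{for all } g\in G .
$$

The element $\gamma$ is determined by $hp_e=p_\gamma$. The shifts form a group on which $h\mapsto\gamma$ is a homomorphism. Its finitely many fibres are closed, being cut out by the displayed equations. Hence the group is closed and the homomorphism is continuous.

By Lemma 1, $R_a$ is a shift by $g_a$. So $H$ consists of shifts, and we let $\varphi$ be the restriction of this homomorphism to $H$. It is onto because the $g_a$ generate $G$.

Since $N$ is normal, $H$ preserves $\operatorname{Fix}(N)$ and acts on it through $H/N\cong G$. This subspace contains the prototypes, and each $\gamma\ne e$ moves $p_e$ to $p_\gamma\neq p_e$. The action is therefore faithful, which gives the inequalities. If $d=d_{\min}(G)$, then $\operatorname{Fix}(N)=\mathbb R^d$, so $N=\{I\}$.

For the converse, let $\rho$ be faithful and put $R_a=\rho(g_a)$. Summing an inner product over $G$ makes $\rho$ orthogonal. Choose $x_0$ outside the finitely many proper subspaces $\ker(\rho(g)-I)$, $g\ne e$. The vectors $\rho(g)x_0$ are then distinct and of equal length, so the logit $\langle\rho(g)x_0,x_w\rangle$ is largest exactly at $g=g_w$. ∎

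## 3 Related work and scope

**The compact-group proof.** The only earlier proof of Theorem 2 that we know is that of SMS (Theorem A.13). It has four ingredients:

1. The closure of the pairs $(g_w,R_w)$ is a group, because closed submonoids of compact groups are subgroups.
2. Haar measure gives a probability measure of full support on the closure of each label's states.
3. Two lemmas on relative interiors place the mean of that measure in the original cell. One uses a supporting hyperplane, and the other passes from a compact set to a dense subset.
4. A first averaging argument shows that the joint group projects bijectively onto $H$, and compactness makes the inverse continuous. A second averaging, over cosets of the kernel, gives faithfulness.

The proof above uses none of these, and it needs no measure, separation theorem or density argument. The saving comes from reversing the order of construction. SMS build the homomorphism first and extract a finite orbit from it. We build the orbit first, and the homomorphism is the action on that orbit. The concluding passage to $H/N$, the converse and the determinant argument in Appendix A were already elementary in SMS, and we follow them there.

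**Shortest vectors and inner parallel sets.** Finding a fixed point as the shortest vector of an invariant closed convex set is a classical device from mean ergodic theory (Birkhoff, 1939; Alaoglu and Birkhoff, 1940). The sets $K_g$ are the inner parallel sets of convex geometry (Schneider, 2014). Lemma 1 combines the two ideas, using the second to keep the minimizer inside a hull that is not closed.

**State tracking.** Siems et al. (2026) obtain a homomorphism to the target group when the reachable set is finite. Shikder et al. (2026) obtain the target as a quotient of a compact group when the readout is continuous. Theorem 2 assumes neither condition. Chung, Choi and Kim (2026) study affine recurrences that preserve distinct reference states or class centroids, taking such points as a hypothesis. Lemma 1 supplies preserved reference states for every orthogonal recurrence satisfying (1).

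## 4 Discussion and limitations

The dynamics and the readout have separate jobs in this proof. Lemma 1 never mentions the decoder: every orthogonal recurrence has prototypes obeying the group law. Disjoint convex cells serve only to keep them apart. In the double covers of SMS each label owns a pair $\pm z_g$, so every prototype is $0$. This is consistent with a quadratic readout succeeding below the faithful width.

The argument requires correctness on all words and gives no conclusion from a finite test. The shrinking step also requires isometries. When the cells are closed that step can be omitted, and the bound extends to nonexpansive transitions (Corollary A.2). We do not revisit the other results of SMS, on frames, accuracy ceilings and certificates.

## A Full statements and proofs

The table locates each clause of the SMS theorem.

| Clause in SMS | Proved here in |
|---|---|
| Theorem 3, including the converse | Theorem 2 |
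| Theorem A.13: homomorphism, faithfulness, width, rigidity | Theorem 2 |
| Theorem A.13: projection keeps labels, trivial stabilizer | Theorem A.1(i) |
| Theorem A.13 and Corollary A.12: the $SO(d)$ version | Theorem A.1(ii) |

### A.1 Projected states and rotations

**Theorem A.1 (Remaining clauses; SMS).** *In the setting of Theorem 2, let $P$ be the orthogonal projection onto $F=\operatorname{Fix}(N)$.*

*(i) For every $h\in H$ we have $Phx_0=p_{\varphi(h)}\in C_{\varphi(h)}$. In particular, $Px_0$ has trivial stabilizer in $G$.*

*(ii) Let $s$ be the least dimension of a faithful special orthogonal representation of $G$. Then $d_{\min}\le s\le d_{\min}+1$. If every $R_a$ lies in $SO(d)$, then $d\ge s$, and $\varphi$ is an isomorphism when $d=s$.*

*Proof.* (i) Each $h\in H$ is orthogonal and preserves $F$, so it commutes with $P$. If $g_w=e$, then $R_w\in N$, and hence $Px_w=R_wPx_0=Px_0$. By linearity $P$ takes the constant value $Px_0$ on $D_e$. Since $p_e\in D_e\cap F$, we get $p_e=Pp_e=Px_0$. Therefore $Phx_0=hp_e=p_{\varphi(h)}$. The stabilizer is trivial because the prototypes are distinct.

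(ii) If $\rho$ is faithful and orthogonal, then $\rho\oplus\det\rho$ is faithful and special orthogonal. This gives $s\le d_{\min}+1$, and $d_{\min}\le s$ holds by definition.

Now suppose every $R_a\in SO(d)$, so that $H\le SO(d)$, and suppose $d\le s$. By Theorem 2, $\dim F^\perp\le d-d_{\min}\le1$. An orthogonal map of determinant one that fixes $F$ pointwise is then the identity. So $N=\{I\}$ and $G\cong H\le SO(d)$, which forces $d=s$. ∎

SMS also write $P$ as the Haar average $\int_N n\,dn$. This is the same operator, since the average fixes $F$ pointwise and sends $F^\perp$ into $F\cap F^\perp=\{0\}$. No step above uses that formula.

### A.2 Closed cells allow contractions

The following by-product is not needed for Theorem 2. It allows singular transitions, which generate no group to average over.

**Corollary A.2 (Nonexpansive transitions).** *Let the $R_a$ be real $d\times d$ matrices of operator norm at most one, and assume (1) with pairwise disjoint closed convex cells. Then $d\ge d_{\min}(G)$. At equality, $g_a\mapsto R_a$ defines a faithful orthogonal representation.*

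*Proof.* Take $K_g=\overline{D_g}\subseteq C_g$. Then (3) holds by continuity. The minimizing step of Lemma 1 uses only (2), (3) and $\|R_w\|\le1$, so it yields points $p_g\in C_g$ with $R_wp_g=p_{g_wg}$.

The restriction of $R_w$ to $W=\operatorname{span}\{p_g\}$ thus depends only on $g_w$. It defines a representation of $G$, which is faithful because the $p_g$ are distinct. Hence $d\ge\dim W\ge d_{\min}(G)$.

At equality $W=\mathbb R^d$, so $R_a^{-1}$ is a positive power of $R_a$. Both $R_a$ and its inverse are then nonexpansive, so $R_a$ is orthogonal. ∎

The rigidity statement in this corollary needs closed cells. In dimension one, $R_a=-\tfrac12$ with $x_0=1$ tracks parity using the two open half-lines, although $R_a^2\neq1$.
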